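# Learning Hierarchical Latent Class Models with Weak Edges: The Sample Exponent of Shallow Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent variable in a hierarchical latent class (HLC) model is shallow if it has an observed neighbor. Chen and Zhang showed how to discover these variables when every quartet submodel can be learned without error. We study how much data their discovery takes when there is no such guarantee. Suppose that there are $n$ observed variables, that all variables have the same fixed number of states, and that no state is rare. Suppose also that the canonical correlations across every edge lie in a fixed interval $[\theta,\bar\theta]\subset(0,1)$, where $\gamma=\log_2(1/(2\theta^2))>0$. We give a polynomial-time algorithm that finds all shallow latent variables from $n^{\gamma+\gamma/(4\gamma+1)}(\log n)^{O(1)}$ records. For binary variables and $\bar\theta^3\ge\theta^2$, we prove that no method has a smaller exponent. Under the same conditions we determine, up to logarithmic factors, the cost of recognizing the sets of at most $k$ observed variables that one latent variable separates from the rest. For $2\le k<n/2$, it is $n^{2\gamma}(k/n)^{4\gamma^2/(4\gamma+1)}$.

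## 1 Introduction

A hierarchical latent class (HLC) model (Zhang 2004) is a graphical model on a tree. Its leaves are observed *manifest variables*, and its other nodes are *latent variables*. A latent variable with a manifest neighbor is *shallow*, and its manifest neighbors form a *sibling cluster*. The sibling clusters tell an analyst which measurements directly reflect the same hidden quantity.

Chen and Zhang (2006) proposed to begin the learning of an HLC model with its shallow latent variables. Their algorithm relies on a routine that returns the true substructure for any four manifest variables. They pointed out that such a routine cannot be guaranteed on small samples, and they left two problems open. One is to find the shallow latent variables without the routine. The other is to find deeper latent variables. We study the statistical question behind both:

> How many records does it take to discover the shallow latent variables, and how does the number grow as we move deeper into the model?

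The answer depends on the edges. We assume that all variables have $r$ states, none of them rare, and that the canonical correlations across each edge lie in a fixed interval $[\theta,\bar\theta]\subset(0,1)$. We treat the case where weak edges are allowed, meaning $2\theta^2<1$. For $n$ manifest variables, put

$$\gamma=\log_2\frac1{2\theta^2},\qquad F(n,k)=n^{2\gamma}\Big(\frac kn\Big)^{4\gamma^2/(4\gamma+1)}.$$

Call a set of manifest variables a *bundle* if one latent node separates it from the other manifest variables. The bundles of size two are the pairs of siblings. We prove the following for $2\le k<n/2$.

- All bundles of size at most $k$ can be identified in polynomial time from $F(n,k)(\log n)^{O(1)}$ records (Theorem 2). The tree may have any shape and unbounded degrees, and each edge may have its own unknown table.
- If $r=2$ and $\bar\theta^3\ge\theta^2$, every method needs $\Omega(F(n,k)/\log n)$ records (Theorem 3). This holds even for symmetric models with positive correlations and latent nodes of degree three.

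In the binary case with $\bar\theta^3\ge\theta^2$, the shallow latent variables therefore cost

$$n^{\gamma+\gamma/(4\gamma+1)}$$

records, up to logarithmic factors. This is polynomially less than the whole structure, which needs $\Omega(n^{2\gamma}/\log n)$ records. It is also less than the $\Omega(n^{\gamma+1})$ records that may be needed to learn one decisive quartet from its own four columns. When $\theta=2^{-3/4}$, the three exponents are $2/3$, $1$ and $3/2$.

Here is where the exponent comes from. Whether two manifest variables are siblings can depend on where two huge subtrees are attached. With $N$ records we can assemble those subtrees only into pieces of about $m=N^{1/(2\gamma)}$ variables. The evidence has total size $n^{-\gamma}$ and is spread over $n/m$ pieces whose arrangement remains unknown. It can be detected without learning the arrangement once $N\approx n^\gamma\sqrt{n/m}$. Solving the two equations gives the exponent.

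## 2 Related work

Our work is related to two lines of research. The first concerns the amount of data needed to reconstruct a whole phylogenetic tree. Erdős *et al.* (1999) obtained polynomial bounds from short quartets. For the binary symmetric model on balanced trees, Mossel (2004) found a transition at the Kesten–Stigum threshold $2\theta^2=1$. With stronger edges, $O(\log n)$ records suffice. With weaker edges, he proved a lower bound of $n^{\gamma-o(1)}$ and an upper bound of $n^{4\gamma+o(1)}$. The logarithmic bound was extended to unbalanced trees with discretized edge lengths by Daskalakis *et al.* (2011a), Mihaescu *et al.* (2013), and Roch and Sly (2017).

We borrow two ideas from this literature. Latent variables are replaced by recursively built linear estimates, as in Roch (2010) and Mossel *et al.* (2013). Overlaps between partly built subtrees are detected by local tests, as in Daskalakis *et al.* (2011a).

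The second line concerns local structure. Mossel (2007) and Daskalakis *et al.* (2011b) recover a forest of induced subtrees from small samples. Two leaves that are siblings in such a forest need not be siblings in the true tree, so these results do not identify sibling clusters. Choi *et al.* (2011), Anandkumar *et al.* (2011), and Jaffe *et al.* (2021) find siblings by distance or rank tests in the course of recovering the whole tree. Theorem 1 below is a rank criterion of the same kind. We know of no earlier work that determines the sample exponent of sibling clusters, or of bundles of a prescribed size, for weak edges.

The square root in our bounds has a familiar source. A signal spread over $D$ regressors can be detected with about $\sqrt D$ times fewer records than it takes to estimate it (Ingster *et al.* 2010; Kong and Valiant 2018). Our task is to construct a small set of suitable regressors in a tree that cannot be fully learned, and to show that no method does better.

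## 3 HLC Models and Problem Statement

Let $\mathcal S$ be the structure of an unrooted HLC model with $n$ manifest nodes. We assume that $\mathcal S$ is *regular*, that is, every latent node has degree at least three.

Let every variable have $r$ states, and put $q=r-1$. For each node $v$, choose a function $\phi_v\in\mathbb R^q$ of its variable with mean zero and identity covariance. The singular values of $K_{uv}=E[\phi_u\phi_v^T]$ are the *canonical correlations* of $u$ and $v$.

**Assumption 1** *Every state of every variable has probability at least $p_0>0$. The canonical correlations of adjacent nodes lie in $[\theta,\bar\theta]$, where $0<\theta\le\bar\theta<1$ and $2\theta^2<1$.*

The constants $r,p_0,\theta,\bar\theta$ are known to the learner. Note that $(2\theta^2)^j=2^{-\gamma j}$.

We have $E[\phi_u\mid\phi_v]=K_{uv}\phi_v$. Hence $K_{uw}=K_{uv}K_{vw}$ when $v$ lies between $u$ and $w$, and the distance $d(u,v)=-\ln|\det K_{uv}|$ of Steel (1994) is additive along paths. Edges have lengths between $f=q\ln(1/\bar\theta)$ and $g=q\ln(1/\theta)$. The smallest singular value satisfies $\sigma_{\min}(K_{uv})\ge e^{-d(u,v)}$.

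A *branch at* $v$ is a component of $\mathcal S-v$. Its *top* is the node adjacent to $v$. We identify a branch with its set of manifest nodes when speaking of sizes and unions. A *bundle* is a nonempty union of branches at one latent node.

Let $\mathbf A$ be a bundle of size less than $n/2$. Its *anchor* is the latent node $v$ such that $\mathbf A$ is a union of branches at $v$ and at least two branches at $v$ are left out. The anchor exists: if only one branch at a node is left out, the top of that branch qualifies. It is unique, being the node nearest to $\mathbf A$ in the subtree spanned by the other manifest nodes. The anchor of a single manifest variable is its neighbor.

To *identify the $k$-bundles* means to produce, from i.i.d. records of the manifest variables, a polynomial-time rule that correctly decides for every set of at most $k$ manifest variables whether it is a bundle. For $k=2$ this is the problem of finding all sibling clusters.

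Throughout, $n$ is sufficiently large and $2\le k<n/2$. The constants $C,c$, and those implicit in $O(\cdot)$, depend only on $r,p_0,\theta,\bar\theta$. We write $x\lesssim y$ for $x\le(\log n)^Cy$. Running times refer to exact real arithmetic, including logarithms and singular value decompositions of matrices of bounded size. Put

$$M=(n/k)^{2\gamma/(4\gamma+1)},\qquad m=n/M .$$

Direct calculation gives

$$m\ge\max(k,\sqrt n),\qquad F(n,k)=m^{2\gamma}=(nk)^\gamma\sqrt M\ \ge M. \tag{1}$$

## 4 Technical Preparations

A *linear statistic* is a sum of scalar or vector functions of single manifest variables. The variables used form its *support*. We ignore additive constants.

We divide the data into independent *batches* of $N_0$ records. Within a batch we pair up the records, and we estimate $\mathrm{Cov}(S,S')$ by half the average product of the differences of $S$ and of $S'$ within pairs. The first lemma shows that these estimates are accurate however large the supports are.

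**Lemma 1** *Let $N_0\ge C\ln n$ and $\eta=C\sqrt{\ln n/N_0}$. Each of the following holds with probability at least $1-n^{-30}$.*

1. *For given scalar linear statistics $S,S'$, the estimate of $\mathrm{Cov}(S,S')$ has error at most $\eta\sqrt{\mathrm{Var}\,S\;\mathrm{Var}\,S'}$.*
2. *For a given $D$-dimensional space of linear statistics with $N_0\ge C(D+\ln n)$, all estimated variances are within a factor of two of the true ones.*

**Proof:** Root $\mathcal S$ at a latent node and center the terms of $S$. Let $h_v$ be the conditional expectation, given $\phi_v$, of the sum of the terms at or below $v$. Reveal the variables with parents before children. The Doob martingale of $S$ has increment $h_v$ at the root, and $h_v-E[h_v\mid\phi_u]$ at a node $v$ with parent $u$.

This increment has absolute value at most $2(\mathrm{Var}\,h_v/p_0)^{1/2}$ and variance at least $(1-\bar\theta^2)\mathrm{Var}\,h_v$. The variances of the increments sum to $\mathrm{Var}\,S$. Hoeffding's lemma therefore gives $Ee^{tS}\le\exp(Ct^2\mathrm{Var}\,S)$ for all real $t$.

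So all linear statistics are sub-Gaussian on the scale of their standard deviations. Part 1 is now Bernstein's inequality for products of sub-Gaussian variables. Part 2 is the standard bound for sub-Gaussian sample covariance matrices (Vershynin 2018, Theorems 2.8.1 and 4.6.1). □

A linear statistic $S\in\mathbb R^q$ has *strength $s$ about* $v$ if $\mathrm{Cov}(S)\preceq I$ and $\sigma_{\min}(\mathrm{Cov}(S,\phi_v))^2\ge s$. The next lemma describes how strength moves through the tree.

**Lemma 2**

1. *If $S$ has strength $s$ about $u$, and every path from its support to $v$ passes through $u$, then $S$ has strength $s\,\sigma_{\min}(K_{uv})^2$ about $v$.*
2. *Let $S_1,S_2$ be supported in different branches at $v$, with strengths $s_1,s_2>0$ about $v$. Put $w=s_1+s_2$. Then a linear function of $(S_1,S_2)$ has strength $w/(1+w)$ about $v$.*

**Proof:** In Part 1, $\mathrm{Cov}(S,\phi_v)=\mathrm{Cov}(S,\phi_u)K_{uv}$. For Part 2, let $B_i=\mathrm{Cov}(S_i,\phi_v)$ and $U=s_1B_1^{-1}S_1+s_2B_2^{-1}S_2$. Then $\mathrm{Cov}(U,\phi_v)=wI$. Conditional independence gives $\mathrm{Cov}(S_1,S_2)=B_1B_2^T$, so $\mathrm{Cov}(U)\preceq(w+2s_1s_2)I\preceq w(1+w)I$. Divide $U$ by $\sqrt{w(1+w)}$. □

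Set
$$L=\lceil\log_2n\rceil+2,\qquad \alpha=1/(4L^2),\qquad b=\log_2(1/\alpha).$$
Root a branch at its top. A subtree containing the top is *dense* if its nodes have at most two children, its leaves are manifest and all have the same depth, and each of its nodes at height $j$ has at least $\alpha2^j$ of its leaves below it. Dense subtrees let us treat arbitrary branches as nearly balanced.

**Lemma 3** *A branch of size $n'$ has a dense subtree of height $H$ with $2^H\le2n'$.*

**Proof:** Keep two children of every latent node. The leaves of the resulting tree satisfy $\sum2^{-\mathrm{depth}}=1$, and those with $2^{\mathrm{depth}}>2n'$ contribute less than $1/2$. Hence some depth $H$ with $2^H\le2n'$ holds at least $2^H/(2L)$ leaves. Select these leaves.

Whenever a node at depth $H-j$ has a positive number of selected leaves below it that is less than $\alpha2^j$, deselect them. This happens at most once per node. So at most $(H+1)\alpha2^H\le2^H/(4L)$ leaves are lost. The paths from the top to the remaining leaves form a dense subtree. □

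A *junction* of a dense subtree is a leaf or a node with two children. By density, one meets a junction within $b$ edges when descending from any node. Consecutive junctions are thus at most $b+1$ edges apart.

## 5 Comparing Anchors: The Principle

Two manifest variables are siblings exactly when they have the same anchor. The following theorem shows how equality of anchors appears in covariances.

**Theorem 1** *Let $\mathbf A,\mathbf A'$ be disjoint bundles of size less than $n/2$, with anchors $u,v$.*

1. *If $u=v$, the covariance between a linear statistic supported in $\mathbf A\cup\mathbf A'$ and one supported outside it has rank at most $q$.*
2. *If $u\ne v$, there are branches $\beta_1\subseteq\mathbf A$ and $\beta_2$ at $u$, and $\beta_1'\subseteq\mathbf A'$ and $\beta_2'$ at $v$, with $\beta_2,\beta_2'$ outside $\mathbf A\cup\mathbf A'$, for which the following holds. Let $S,S'$ be supported in $\beta_1,\beta_1'$ with strength $t$ about $u,v$ respectively. Let $U,U'$ be supported in $\beta_2,\beta_2'$ with strength $s$ about $u,v$ respectively. Then all $2q$ singular values of $\mathrm{Cov}((S,S'),(U,U'))$ are at least $(1-\bar\theta)\sqrt{st}$.*

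**Proof:** In Part 1, the two statistics are independent given $\phi_u$.

For Part 2, suppose that $\mathbf A$ contains the branch at $u$ toward $v$. Disjointness forces $\mathbf A'$ to be the branch at $v$ toward $u$. Then $\mathbf A\cup\mathbf A'$ contains all $n$ variables, which is impossible. So $\mathbf A$ consists of branches pointing away from $v$, and likewise $\mathbf A'$ consists of branches pointing away from $u$.

Take any branches $\beta_1,\beta_1'$ of these unions. By the definition of an anchor, there are further branches $\beta_2,\beta_2'$ that also point away from the other anchor. The covariance is
$$\begin{pmatrix}\mathrm{Cov}(S,\phi_u)&0\\0&\mathrm{Cov}(S',\phi_v)\end{pmatrix}\begin{pmatrix}I&K_{uv}\\K_{vu}&I\end{pmatrix}\begin{pmatrix}\mathrm{Cov}(\phi_u,U)&0\\0&\mathrm{Cov}(\phi_v,U')\end{pmatrix}.$$
The eigenvalues of the middle matrix are at least $1-\bar\theta$. □

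Comparisons of anchors also suffice for larger bundles.

**Proposition 1** *Suppose that we can decide whether two disjoint bundles of size at most $k$ have the same anchor. Then the $k$-bundles can be identified with $O(n^2)$ such decisions.*

**Proof:** Start with the partition into singletons. While two parts of size at most $k$ have the same anchor, replace them by their union, which is a bundle. Record all parts that occur. There are fewer than $2n$, and any two are nested or disjoint. Compare the anchors of all disjoint recorded parts of size at most $k$.

We claim that every branch $\beta$ of size at most $k$ is recorded. Consider a merge at an anchor $v$. If $v$ lies in $\beta$, both parts lie in $\beta$, because the branch at $v$ leading out of $\beta$ has size at least $n-k>k$. If $v$ lies outside $\beta$, each of the two parts contains $\beta$ or avoids it. Hence every part lies in, avoids, or contains $\beta$, and the first part to contain $\beta$ equals $\beta$.

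We show by induction on size that some final part contains $\beta$. This is clear for singletons. Otherwise each branch below the top of $\beta$ lies in a final part. If no final part contained $\beta$, then $\beta$ would be split into at least two final parts, all anchored at its top. They could still be merged, a contradiction.

Now let $|\mathbf A|\le k$, and consider the maximal recorded parts inside $\mathbf A$. If they have a common anchor, $\mathbf A$ is a bundle. Conversely, suppose that $\mathbf A$ is a union of branches at $v$. By the claim, each maximal part is also such a union. If there are at least two of them, all have anchor $v$. This gives the decision rule. □

## 6 Comparing Anchors: The Algorithm

Theorem 1 calls for statistics in $\beta_2$ and $\beta_2'$, but these branches may be too large to reconstruct. We will build a large *pool* of statistics for small parts of the tree and select from it a *dictionary* of about $M$ statistics. The statistics required will lie in the span of the dictionary and two members of the pool.

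We use the parameters
$$\ell_0=3g(b+1),\qquad \ell=2\ell_0+3,\qquad \varepsilon=L^{-3},\qquad s_*=\frac{\alpha(2m)^{-\gamma}}{10L}.$$
Since $\ell=O(\log\log n)$, factors of the form $e^{O(\ell)}$ are polylogarithmic. We take $N_0$ to be about $m^{2\gamma}L^{C_0}$, with $C_0$ so large that
$$\eta\le s_*e^{-3\ell}L^{-4}. \tag{2}$$
Each batch is applied only to statistics chosen without it. We assume that all the resulting instances of Lemma 1 hold, and we count them at the end.

### 6.1 Proxies

A *proxy* $P$ stores a linear statistic $S_P\in\mathbb R^q$ and a number $s_P\ge s_*$. It is either a *leaf proxy*, supported on one manifest variable, or it has two child proxies whose supports partition its own. In the latter case it also stores a length for each child. Its *sub-proxies* are itself and its descendants. All our proxies will have depth at most $L$.

In the analysis, each proxy has a *root* $x_P$ in $\mathcal S$. Its *hull* is the subtree of $\mathcal S$ spanned by its support. We say that $P$ *faces* a node $y$ if the path from $x_P$ to $y$ meets the hull only at $x_P$. The proxy is *correct* if the following hold.

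- $\mathrm{Cov}(S_P)\preceq I$, and the singular values of $\mathrm{Cov}(S_P,\phi_{x_P})/\sqrt{s_P}$ lie in $[1-\varepsilon,1+\varepsilon]$.
- If $P$ is a leaf proxy, $x_P$ is its manifest node.
- Otherwise its children are correct, have their roots in different branches at $x_P$, and face $x_P$. The paths from their roots to $x_P$, called *legs*, have length at most $\ell_0+1$. The stored lengths are within $L^{-2}$ of the true ones.

The hull of a correct proxy with children is the union of the legs of its sub-proxies. If $P$ faces $y\ne x_P$, it faces the whole branch at $x_P$ that contains $y$.

To make a leaf proxy, whiten the indicators of $q$ states by their estimated covariance, divide by two, and set $s_P=1/4$. It is correct by Lemma 1 and (2).

Two proxies *face each other* if their roots differ and each faces the root of the other. Their hulls are then disjoint. Write $d(P,Q)$ for $d(x_P,x_Q)$. From the estimated covariance $\hat C_{PQ}$ of $S_P$ and $S_Q$ in the current batch, define
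$$\delta(P,Q)=\min\Big\{3\ell,\ -\ln\big|\det\big(\hat C_{PQ}/\sqrt{s_Ps_Q}\big)\big|\Big\}.$$
Suppose that correct proxies $P,Q$ face each other. Their true covariance is $\mathrm{Cov}(S_P,\phi_{x_P})K_{x_Px_Q}\mathrm{Cov}(\phi_{x_Q},S_Q)$. By (2), the absolute determinant above is $e^{-d(P,Q)}(1+O(\varepsilon))+O(e^{-3\ell}L^{-4})$. Hence
$$\delta(P,Q)=\min\{3\ell,d(P,Q)\}+O(\varepsilon). \tag{3}$$

For other pairs, $\delta$ can be misleading. The procedure Face in Figure 1 screens them out.

```
Procedure Face(P, Q):
1. If the supports overlap, or δ(P,Q) is not in [f/2, ℓ], reject.
2. For each sub-proxy X of P and each sub-proxy Y of Q,
3.     p ← δ(P,Q) + the stored lengths from X up to P
                  + the stored lengths from Y up to Q.
4.     if |δ(X,Y) − min(3ℓ, p)| > 3/L, reject.
5. Accept.
```

Figure 1: Testing whether two proxies are close and face each other.

**Lemma 4** *Let $P,Q$ be correct. If they face each other and $d(P,Q)\le\ell-1$, then* Face *accepts. If* Face *accepts, then they face each other and $d(P,Q)=\delta(P,Q)+O(\varepsilon)$.*

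**Proof:** If $P$ and $Q$ face each other, so do all their sub-proxies $X$ and $Y$, and $d(X,Y)=d(X,P)+d(P,Q)+d(Q,Y)$. By (3), the discrepancy at Line 4 is at most $2/L+O(\varepsilon)$. This proves the first statement.

Suppose that Face accepts, and put $p(X,Y)=d(X,P)+\delta(P,Q)+d(Q,Y)$. By (3) and Line 4,
$$p(X,Y)=d(X,Y)+o(1) \tag{4}$$
whenever $X,Y$ face each other and at least one of $p(X,Y)$ and $d(X,Y)$ is at most $2\ell$.

We first show that the hulls are disjoint. If not, choose a minimal pair of sub-proxies $X,Y$ whose hulls share a node $z$. Neither is a leaf proxy, because the supports are disjoint. Let their children be $X_1,X_2$ and $Y_1,Y_2$. By minimality, the hull of each $X_i$ avoids that of $Y$, and the hull of each $Y_j$ avoids that of $X$. So $z$ lies on the path joining the roots of $X_1,X_2$, and on the path joining those of $Y_1,Y_2$.

Each $X_i$ faces $z$, and hence faces the whole hull of $Y$. The same holds with the roles exchanged. Thus $X_i$ and $Y_j$ face each other, at distance at most $4(\ell_0+1)\le2\ell$. The triangle inequality gives
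$$d(X_1,Y_1)+d(X_2,Y_2)\le d(X_1,X_2)+d(Y_1,Y_2)\le p(X_1,Y_1)+p(X_2,Y_2)-2\delta(P,Q).$$
Since $\delta(P,Q)\ge f/2$, this contradicts (4).

Let $z$ and $z'$ be the ends of the path connecting the hull of $P$ to that of $Q$. We apply (4) twice.

First, let $X=P$ if $z=x_P$, and otherwise let $X$ be the child of $P$ whose branch at $x_P$ does not contain $z$. Choose $Y$ from $Q$ in the same way. Then $X,Y$ face each other along a path through $x_P$ and $x_Q$, and $p(X,Y)\le2\ell$. Hence $\delta(P,Q)=d(P,Q)+o(1)$.

Second, let $X=P$ if $z=x_P$. Otherwise $z$ is latent, and we choose $X$ so that $z$ lies on the leg above $x_X$ and $z\ne x_X$. Choose $Y$ in the same way. Then $X,Y$ face each other and $d(X,Y)\le 2(\ell_0+1)+d(P,Q)\le2\ell$. Moreover,
$$p(X,Y)-d(X,Y)=2d(z,x_P)+2d(z',x_Q)+o(1).$$
Distinct nodes are at distance at least $f$, so (4) forces $z=x_P$ and $z'=x_Q$. Thus $P,Q$ face each other, and (3) completes the proof. □

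### 6.2 Growing the pool

An ordered triple $(P_1,P_2,P_3)$ is a *tripod* if Face accepts its three pairs and the three numbers
$$l_i=\tfrac12\big(\delta(P_i,P_j)+\delta(P_i,P_{j'})-\delta(P_j,P_{j'})\big),\qquad\{i,j,j'\}=\{1,2,3\},$$
lie in $[f/2,\ell_0+1/2]$. Its *center* $x$ is the median of the three roots. For correct proxies, Lemma 4 gives $l_i=d(x_{P_i},x)+O(\varepsilon)$. So the three proxies face $x$ from three different branches. Conversely, three correct proxies that face a node from different branches, at distances at most $\ell_0$, form a tripod.

To *merge* a tripod, we carry out Lemma 2(2) with estimated coefficients. The third proxy supplies the third view needed for this, as in Chang (1996). Let $\hat C_{ij}$ be the estimated covariance of $S_{P_i}$ and $S_{P_j}$. Let $\hat B_1$ be the positive square root of the symmetric part of $\hat C_{12}\hat C_{32}^{-1}\hat C_{31}$, and put
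$$\hat B_2=\hat C_{21}\hat B_1^{-T},\qquad s_i=\sigma_{\min}(\hat B_i)^2,\qquad w=s_1+s_2 .$$
The new proxy $P$ has children $P_1,P_2$, stored lengths $l_1,l_2$, and
$$S_P=\frac{s_1\hat B_1^{-1}S_{P_1}+s_2\hat B_2^{-1}S_{P_2}}{\sqrt{w(1+w)}},\qquad s_P=\frac w{1+w}.$$
It is discarded if $s_P<s_*$.

**Lemma 5** *Merging a tripod of correct proxies gives a correct proxy rooted at its center $x$, unless the result is discarded. If the leg of $P_i$ has $e_i$ edges, then $s_i\ge(1-O(\varepsilon))\theta^{2e_i}s_{P_i}$ for $i=1,2$.*

**Proof:** Let $B_i=\mathrm{Cov}(S_{P_i},\phi_x)$. The true covariances are $B_iB_j^T$, and $\sigma_{\min}(B_i)\ge(1-\varepsilon)\sqrt{s_*}\,e^{-\ell_0-1}$. By (2), $\hat C_{ij}=B_i(I+O(L^{-4}))B_j^T$. Therefore $\hat B_1$ is well defined and $\hat B_1\hat B_1^T=B_1(I+O(L^{-4}))B_1^T$.

By the polar decomposition, an orthogonal change of $\phi_x$ makes $\hat B_1=B_1(I+O(L^{-4}))$. Then also $\hat B_2=B_2(I+O(L^{-4}))$. The bound on $s_i$ follows from Lemma 2(1).

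The numerator of $S_P$ has covariance $w(I+O(L^{-4}))$ with $\phi_x$. Its own covariance is at most $(w+3s_1s_2)I\preceq w(1+w)I$. This gives the first condition of correctness. The conditions on the legs follow from the properties of tripods. □

The *key* of the new proxy consists of its support size and, for $i=1,2,3$, the first manifest variable in the support of $P_i$. The key determines the root and the two branches containing the children. There are at most $n^4$ keys. Call a tripod *big* if each of its proxies has support size at least $m_0=\alpha^4m/4$.

```
Procedure Grow:
1. With a fresh batch, put the n leaf proxies into the pool.
2. For rounds 1 to L,
3.     with a fresh batch, find and merge all tripods in the pool.
4.     for each key that occurs, add a new proxy with the
       largest s_P to the pool.
5. With a fresh batch, find all big tripods in the pool.
6. Choose a maximal set of them such that Face accepts no pair
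   of proxies taken from two different chosen tripods.
7. Let the dictionary consist of the proxies in the chosen tripods.
```

Figure 2: Building the pool and the dictionary.

By Lemmas 4 and 5, all proxies built by Grow (Figure 2) are correct. There are at most $n+Ln^4$ of them, and their supports may overlap freely. The next lemma shows that the pool covers dense subtrees up to height $h=\lfloor\log_2(2m)\rfloor$.

**Lemma 6** *Let $v$ be a node at height $j\le h$ in a dense subtree. Some proxy in the pool is supported below $v$ and has strength $\gtrsim2^{-\gamma j}$ about $v$. If $j=h$, then Line 5 finds a big tripod whose center is within $2b+1$ edges of $v$.*

**Proof:** Let $y$ be a junction at height $i$, with $n_y$ leaves of the dense subtree below it. Say that $P$ *represents* $y$ if $x_P=y$, its support has size $n_y$, its children (if any) lie in the two branches at $y$ containing the children of $y$, and
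$$s_P\ge L^{-1}(1-2/L)^i\theta^{2i}n_y. \tag{5}$$
The right side is at least $\alpha2^{-\gamma i}/(10L)$, which is at least $s_*$ when $i\le h$. A representative faces every node that is not below $y$.

Suppose that the next junction $y^+$ above $y$ exists and has height $i^+\le h$. We claim that $y$ is represented by the end of round $i^+-1$. Leaves are represented from the start. For other junctions we use induction on $i^+$.

Let $y_1,y_2$ be the junctions next below $y$, and let $y'$ be the other junction next below $y^+$. Let $y_3=y'$ if $y'$ is a leaf, and otherwise let $y_3$ be a junction next below $y'$. By induction, $y_1,y_2,y_3$ are represented by the end of round $i^+-2$. Their representatives face $y$ from different branches, within $3(b+1)$ edges. So they form a tripod with center $y$.

By Lemma 5, merging it gives
$$w\ge w_0:=(1-O(\varepsilon))L^{-1}(1-2/L)^{i-1}\theta^{2i}n_y.$$
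Since $w_0\le1/L$, we have $w/(1+w)\ge(1-1/L)w_0$, which implies (5). The proxy kept under the same key also represents $y$. This proves the claim.

Now take the first junction at or below $v$. If it is a leaf, use its leaf proxy. Otherwise call it $y^+$, and use a representative of a junction $y$ next below it. In both cases the root is within $2b+1$ edges of $v$, and Lemma 2(1) gives the first statement.

If $j=h$, then $h$ is much larger than $b$ by (1). The junctions $y_1,y_2,y_3$ belonging to $y$ exist and have height at least $h-3b-2$. Their representatives have support size at least $\alpha2^{h-3b-2}\ge m_0$, so they form a big tripod. □

The following proposition is the key step. It covers branches of every size, including those whose structure we have not learned.

**Proposition 2** *The dictionary has $\lesssim M$ members. For every branch $\beta$ at a latent node $u$, there is a statistic of strength $\gtrsim n^{-\gamma}$ about $u$ that is either a pool proxy supported in $\beta$ or a linear function of dictionary proxies supported in $\beta$.*

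**Proof:** Two tripods with the same center contain a pair of proxies, one from each, that face each other at distance at most $2\ell_0+2=\ell-1$. So the chosen tripods have distinct centers. Each center has three branches of size at least $m_0$.

Root $\mathcal S$ at a latent node. The nodes with at least $m_0$ manifest descendants form a rooted tree with at most $n/m_0$ leaves. Every chosen center has at least two children in that tree. Hence there are at most $n/m_0\lesssim M$ centers.

By maximality and Lemma 4, the center of any big tripod is within distance $2\ell$ of a chosen center. By Lemma 6, every node at height $h$ in a dense subtree is therefore within $e=\lceil2\ell/f+2b+1\rceil$ edges of a chosen center.

Take a dense subtree of $\beta$ of height $H$, with $2^H\le2n$, and put $h'=h+e+1$. If $H\le h'$, apply Lemma 6 to a node at height $\min(H,h)$. That node is $O(\log\log n)$ edges from $u$, so the resulting proxy suffices.

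Suppose that $H>h'$. For each node $v'$ of the dense subtree at height $h'$, pick a descendant at height $h$ and a chosen center $x$ within $e$ edges of that descendant. Then $x$ lies below $v'$ in $\beta$. At least one proxy of its tripod lies in a branch below $x$. This dictionary proxy is supported below $v'$ and, by Lemma 2(1), has strength $s_0\gtrsim m^{-\gamma}$ about $v'$. We may use the same $s_0\le1/L$ for all $v'$.

Combine these statistics upward by Lemma 2. By induction, a node at height $h'+i$ with $n'$ descendants at height $h'$ receives a statistic of strength $s_0(1-1/L)^i\theta^{2i}n'$. Here we use $s_0\theta^{2i}n'\le1/L$ to bound the loss in $w/(1+w)$. At the top, density gives $n'\ge\alpha2^{H-h'}$. The strength about $u$ is thus $\gtrsim m^{-\gamma}2^{-\gamma(H-h')}\gtrsim n^{-\gamma}$. □

### 6.3 The test

The linear function in Proposition 2 is unknown to us. The procedure SameAnchor in Figure 3 detects its presence without computing it. All calls share three batches that were not used by Grow.

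```
Procedure SameAnchor(A, A'):
1. For all pool proxies P supported in A, P' supported in A',
   and X, X' supported outside A ∪ A',
2.     V ← (S_P, S_P').
3.     Take the span of the coordinates of S_X, S_X' and of all
       dictionary proxies supported outside A ∪ A'.
4.     W ← a basis of the span, orthonormal on the first batch.
5.     G1, G2 ← estimates of Cov(V,W) on the other two batches.
6.     T ← smallest eigenvalue of the symmetric part of G1 G2ᵀ.
7.     if T > τ, return "different".
8. Return "same".
```

Figure 3: Comparing the anchors of two disjoint bundles of size at most $k$.

**Lemma 7** *Let $\tau=(nk)^{-\gamma}L^{-C_1}$. If $C_1$ and then $C_0$ are chosen large enough,* SameAnchor *answers correctly.*

**Proof:** Fix a choice at Line 1. The dimension $D$ of $W$ is $\lesssim M$. By (1) and Lemma 1(2), $\frac12I\preceq\mathrm{Cov}(W)\preceq2I$. Write $G=\mathrm{Cov}(V,W)$ and $E_i=G_i-G$.

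For a vector $z$ chosen independently of $E_i$, Lemma 1(1) gives $|E_iz|\le C\eta|z|$. Apply this to an orthonormal basis of the row space of $G$, which has dimension at most $2q$. We obtain $|a^TE_iG^Ta|\le C\eta|G^Ta|$ for all unit vectors $a\in\mathbb R^{2q}$.

The entries of $E_1$ are $O(\eta)$, so its rows have length $O(\eta\sqrt D)$. They are independent of $E_2$, and hence $\|E_1E_2^T\|\le C\eta^2\sqrt D$. Therefore, for all unit $a$,
$$\big|a^TG_1G_2^Ta-|G^Ta|^2\big|\le C\eta|G^Ta|+C\eta^2\sqrt D\le\tfrac12|G^Ta|^2+C'\eta^2\sqrt D. \tag{6}$$
By (1), for any given $C_1$ we can choose $C_0$ so that $C'\eta^2\sqrt D\le\tau/2$.

If the anchors agree, Theorem 1(1) provides a unit $a$ with $G^Ta=0$. Then $T\le\tau/2$ for every choice at Line 1.

If the anchors differ, take the four branches of Theorem 1(2). The branches $\beta_1,\beta_1'$ have size at most $k\le m$. Lemmas 3, 6 and 2(1) provide proxies $P,P'$ in them, with strength $\gtrsim k^{-\gamma}$ about the anchors. Proposition 2 provides $U,U'$ in $\beta_2,\beta_2'$, with strength $\gtrsim n^{-\gamma}$.

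For a suitable choice of $X,X'$ we have $(U,U')=RW$ for some matrix $R$. Since the covariance matrix of $(U,U')$ is at most $2I$, we have $\|R\|\le2$. Theorem 1(2) gives $|G^Ta|^2\ge|RG^Ta|^2/4\gtrsim(nk)^{-\gamma}$ for all unit $a$. The logarithmic factor here does not depend on $C_0$. Choose $C_1$ so that this lower bound is at least $4\tau$. Then (6) gives $T\ge3\tau/2$. □

We run the procedure of Proposition 1 with SameAnchor. When all answers are correct, the sequence of calls is determined by $\mathcal S$. So it suffices to take a union bound over those $O(n^2)$ calls. Each call examines $O(L^4n^{16})$ choices. Together with Grow, this involves fewer than $n^{25}$ instances of Lemma 1. The algorithm uses $L+5$ batches. We have established the upper bound.

**Theorem 2** *Let an HLC model with a regular structure and $n$ manifest variables satisfy Assumption 1, where $n$ is sufficiently large. For $2\le k<n/2$, its $k$-bundles can be identified in polynomial time, with probability at least $1-1/n$, from $F(n,k)(\log n)^C$ records. In particular, $n^{\gamma+\gamma/(4\gamma+1)}(\log n)^C$ records suffice to identify all shallow latent variables.*

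## 7 A Hard Example

We now show that the exponent cannot be improved for binary variables. We use *symmetric* models, in which every variable $\sigma_v$ is uniform on $\{-1,1\}$ and each edge is described by its correlation.

**Theorem 3** *Let $r=2$, $p_0\le1/2$ and $\bar\theta^3\ge\theta^2$. There is $c>0$ such that the following holds for large $n$ and $2\le k<n/2$. Every method that uses $N\le cF(n,k)/\ln n$ records fails to identify the $k$-bundles with probability at least $2/5$ on some model with $n$ manifest variables that satisfies Assumption 1. The model can be taken to be symmetric, with positive correlations and latent nodes of degree three.*

For $k=2$, the condition on $\bar\theta$ is necessary. If $\bar\theta^3<\theta^2$, then siblings are at distance at most $2g$ and other pairs are at distance at least $3f>2g$. In that case $O(\log n)$ records suffice.

We need a bound of Evans *et al.* (2000), whose short proof we include.

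**Lemma 8** *Consider a complete binary tree of height $j$ with all edge correlations $\theta$. Given the root value $\sigma$, its leaves have law $p(y)(1+\sigma\psi(y))$, where $|\psi|\le1$, $\psi$ is symmetrically distributed under $p$, and $E_p\psi^2\le(2\theta^2)^j$.*

**Proof:** Take $p$ to be the marginal law and $\psi(y)=E[\sigma\mid y]$. Only the last bound needs proof, and it is trivial for $j=0$. Let $u=\theta\psi_1$ and $v=\theta\psi_2$ come from the two subtrees. Then $p=p_1p_2(1+uv)$ and $\psi=(u+v)/(1+uv)$. Averaging over the sign of $v$ gives
$$E_p\psi^2=E_{p_1p_2}\frac{u^2+v^2-2u^2v^2}{1-u^2v^2}\le E_{p_1p_2}(u^2+v^2).$$
The bound follows by induction. □

### 7.1 Two families of models

Choose $j\ge0$ with $k/2<2^{j+1}\le k$. Choose $H\ge2$ so that $J=2^{H+1}$ lies in $[M,8M]$. In this section, let $h$ be the largest integer with $J2^h\le n/2$. Then $2^h$ is within a constant factor of $m$.

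Take complete binary trees $\mathcal A,\mathcal B$ of height $j$, and $\mathcal X,\mathcal Y$ of height $H+h$. The $J$ nodes at depth $H$ in $\mathcal X$ and $\mathcal Y$ are called *ports*. The subtrees rooted at the ports are called *blocks*. We fix $J$ labeled blocks and assign them to the ports by a uniformly random bijection $\pi$.

Put $\rho=\theta^{2/3}$, and define $\zeta>0$ by $\zeta^4=\theta^2(\rho+\rho^2)/2$. Then $\theta\le\zeta\le\rho\le\bar\theta$. We join the four roots through two adjacent latent nodes $u,v$, in one of two ways. All edges not mentioned have correlation $\theta$.

- In family 0, $\mathcal A,\mathcal B$ are attached to $u$, and $\mathcal X,\mathcal Y$ to $v$. The three edges at $v$, and the top two levels of edges in $\mathcal X$ and $\mathcal Y$, have correlation $\zeta$.
- In family 1, $\mathcal A,\mathcal X$ are attached to $u$, and $\mathcal B,\mathcal Y$ to $v$. The three edges between the roots of $\mathcal A$ and $\mathcal B$ have correlation $\rho$.

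The leaves of $\mathcal A$ and $\mathcal B$ form a bundle of size at most $k$ in family 0. They do not form a bundle in family 1.

These models have at most $n$ leaves. To reach exactly $n$, replace one fixed leaf of a block by a binary subtree with correlations $\theta$. The new data can be simulated from the old, so it suffices to show that the original families cannot be told apart.

Let $z$ denote the leaf values of $\mathcal A$ and $\mathcal B$. Their roots $\sigma_{\mathcal A},\sigma_{\mathcal B}$ have correlation $\theta^2$ in both families. So $(z,\sigma_{\mathcal A},\sigma_{\mathcal B})$ has the same law in both.

The average $\bar\sigma$ of the port variables has covariance $\theta^{H+1}(\rho+\rho^2)/2$ with each of $\sigma_{\mathcal A},\sigma_{\mathcal B}$, again in both families. Its conditional mean given these two variables is odd, hence linear, and so is determined by these covariances. Therefore $\mu(z)=E[\bar\sigma\mid z]$ is the same in both families.

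Put $\omega=\rho^2\theta^{H-2}\le\rho^2$. This bounds the correlation between a port and the root of its tree $\mathcal X$ or $\mathcal Y$, so $|\mu|\le\omega$. Let $\chi_x=1$ for ports $x$ in $\mathcal X$, and $\chi_x=-1$ for ports in $\mathcal Y$. In each family we can write $E[\sigma_x\mid z]=\mu(z)+\chi_x\Delta(z)$.

The conditional mean of $\sigma_x$ given $\sigma_{\mathcal A},\sigma_{\mathcal B}$ is linear, with coefficients of total absolute value at most $\omega$. Also, $E[\sigma_{\mathcal A}\mid z]=(\psi_{\mathcal A}+\theta^2\psi_{\mathcal B})/(1+\theta^2\psi_{\mathcal A}\psi_{\mathcal B})$, and similarly for $\mathcal B$. Hence $|\Delta|\le2\omega(|\psi_{\mathcal A}|+|\psi_{\mathcal B}|)$. Lemma 8 gives
$$E\Delta^2\le C\omega^2k^{-\gamma}. \tag{7}$$

### 7.2 The families are indistinguishable

**Proof of Theorem 3:** Define a reference law $Q$ for one record. Draw $z$ from its common law. Given $z$, draw the blocks independently from $p(y)(1+\mu(z)\psi(y))$, where $p,\psi$ are as in Lemma 8 for height $h$. Fix either family, and let $P_\pi$ be the law of one record. We show that $E_\pi P_\pi^N$ is close to $Q^N$.

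For one block and two port values $\sigma,\sigma'$,
$$\sum_yp(y)\frac{(1+\sigma\psi)(1+\sigma'\psi)}{1+\mu\psi}=1+s_z(\sigma-\mu)(\sigma'-\mu),\qquad s_z=E_p\frac{\psi^2}{1+\mu\psi}.$$
By Lemma 8, $0\le s_z\le s:=Cm^{-\gamma}$. For a set $S$ of ports, put $e_z(S)=E[\prod_{x\in S}(\sigma_x-\mu)\mid z]$. Expanding the product over blocks gives
$$1+\chi^2(E_\pi P_\pi^N\,\|\,Q^N)=E_\xi R(\xi)^N,\qquad R(\xi)=E_z\sum_Ss_z^{|S|}e_z(S)e_z(\xi S). \tag{8}$$
Here $\xi=\pi'\pi^{-1}$ is a uniform permutation of the ports. The number $R(\xi)$ is the inner product under $Q$ of the likelihood ratios of $P_\pi$ and $P_{\pi'}$, so it is nonnegative.

The empty set contributes $1$ to $R$. The singletons contribute $\lambda\Gamma$, where
$$\Gamma=\sum_x\chi_x\chi_{\xi x},\qquad\lambda=E[s_z\Delta^2].$$
By (1), (7) and $\omega^2\le CJ^{-1-\gamma}$,
$$\lambda\sqrt J\le C/F(n,k),\qquad s^2\le C/F(n,k),\qquad Js^2\le C,\qquad J\omega^2\le C. \tag{9}$$

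We next bound the contribution of larger sets. For distinct ports $x,x'$ in the same tree, let $c_{xx'}$ be their correlation. Put $c_{xx'}=0$ otherwise. The row sums of this matrix are at most $C\sum_i2^i\theta^{2i}$, and hence at most a constant $\kappa\ge1$.

Condition on the roots of $\mathcal X$ and $\mathcal Y$. The mean of $\prod_{x\in S'}\sigma_x$ is then, up to sign, the product of the correlations of the edges with an odd number of members of $S'$ below them. These edges split into paths that pair up members of $S'$, together with at most one path to each root.

Now expand $\prod_{x\in S}(\sigma_x-\mu)$ over subsets $S'\subseteq S$. Each subset yields a partial matching of $S$. A matching that leaves $i$ points unmatched arises from at most $2^i$ subsets. Thus
$$|e_z(S)|\le\sum_\nu(2\omega)^{|S|-2|\nu|}\prod_{\{x,x'\}\in\nu}c_{xx'},$$
where $\nu$ ranges over the partial matchings of $S$.

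Apply this to both factors in (8). We obtain two matchings of $S$, with edge weights $c_{xx'}$ and $c_{\xi x,\xi x'}$ respectively. Their union splits into alternating cycles and paths, and the weight of the term factors over these components. Each point carries a factor of at most $s$. Each path, including an isolated point, carries a further factor $4\omega^2$.

Put $Z=\sum_{x,x'}c_{xx'}c_{\xi x,\xi x'}\le\kappa J$. By (9), and since $s\to0$, the total weights of all possible components are bounded as follows.

- Isolated points have total weight $W_1=4\omega^2Js\le Cs$.
- Paths with $i\ge2$ points have total weight at most $\sum_{i\ge2}8\omega^2J\kappa^{i-1}s^i\le Cs^2$.
- Cycles with two points have total weight at most $s^2Z$.
- Longer cycles have total weight at most $\sum_{i\ge4}J\kappa^{i-1}s^i\le Cs^2$.

Let $W_2$ be the sum of the last three totals. Then $W_2\le Cs^2(1+Z)\le C$. The sum over all collections of distinct components is at most $e^{W_1+W_2}$. So the sets with $|S|\ge2$ contribute at most $e^{W_1+W_2}-1-W_1\le Cs^2(1+Z)$. We conclude that
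$$R(\xi)^N\le\exp\big(N\lambda\Gamma+CNs^2(1+Z)\big). \tag{10}$$

It remains to average over $\xi$. The variable $\Gamma$ is twice a sum of $J/2$ draws without replacement from a balanced population of signs. Sampling without replacement has no larger exponential moments than sampling with replacement (Hoeffding 1963, Theorem 4). Hence $Ee^{t\Gamma}\le e^{t^2J}$.

For $Z$, number the ports from $1$ to $J$ and reveal $\xi$ in that order. We have $Z=2\sum_xZ_x$, where $Z_x=\sum_{x'<x}c_{xx'}c_{\xi x,\xi x'}$. Each $Z_x$ lies in $[0,\kappa]$, and its conditional mean given the earlier values of $\xi$ is at most $\kappa^2/(J-x+1)$. Since $e^y\le1+2y$ on $[0,1]$,
$$Ee^{tZ}\le\exp\big(4t\kappa^2(1+\ln J)\big)\qquad\text{for }0\le t\le1/(2\kappa).$$

Write $F=F(n,k)$. By (8)–(10) and the Cauchy–Schwarz inequality,
$$1+\chi^2(E_\pi P_\pi^N\,\|\,Q^N)\le\exp\big(C(N/F)^2+C(N/F)\ln n\big).$$
For small enough $c$, the right side is at most $1.04$. Each family is then within total variation distance $1/10$ of $Q^N$, and the two families are within $1/5$ of each other. Any decision on whether the leaves of $\mathcal A$ and $\mathcal B$ form a bundle is thus wrong with probability at least $2/5$ under one of the families, and hence under one of its models. □

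The example also shows the cost of treating quartets in isolation. Let $k=2$, fix $\pi$, and take one leaf from each of $\mathcal A,\mathcal B,\mathcal X,\mathcal Y$. This quartet has different substructures in the two families. Its two tables have entries bounded away from zero that differ by $O(\theta^{H+h})$. A routine that reads only these four columns therefore needs $\Omega(\theta^{-2(H+h)})=\Omega(n^{\gamma+1})$ records. This exceeds the optimal sample size by a factor of more than $n^{3/4}$.

## 8 Conclusions

Under Assumption 1, the shallow latent variables of an HLC model can be discovered from $n^{\gamma+\gamma/(4\gamma+1)}$ records, up to logarithmic factors, with no assumption about a quartet learner. Bundles of size up to $k$ take $F(n,k)$ records, again up to logarithmic factors. For binary variables with $\bar\theta^3\ge\theta^2$, these bounds are optimal. In that case the shallow latent variables are polynomially cheaper than the whole structure, although the hardest decisions about them depend on deep parts of the tree.

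Three questions remain. Our running time is a polynomial of high degree, and a practical method with the same sample exponent would be useful. The lower bound concerns binary variables, and the optimal exponent may be smaller for some larger numbers of states. Finally, we have not treated latent variables with more states than their manifest neighbors.

## References

[1] Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S. M., Song, L. and Zhang, T. (2011). Spectral methods for learning multivariate latent tree structure. In *Advances in Neural Information Processing Systems 24*.

[2] Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137: 51-73.

[3] Chen, T. and Zhang, N. L. (2006). Quartet-based learning of hierarchical latent class models: Discovery of shallow latent variables. In *International Symposium on Artificial Intelligence and Mathematics*.

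[4] Choi, M. J., Tan, V. Y. F., Anandkumar, A. and Willsky, A. S. (2011). Learning latent tree graphical models. *Journal of Machine Learning Research*, 12: 1771-1812.

[5] Daskalakis, C., Mossel, E. and Roch, S. (2011a). Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probability Theory and Related Fields*, 149: 149-189.

[6] Daskalakis, C., Mossel, E. and Roch, S. (2011b). Phylogenies without branch bounds: contracting the short, pruning the deep. *SIAM Journal on Discrete Mathematics*, 25: 872-893.

[7] Erdős, P. L., Steel, M. A., Székely, L. A. and Warnow, T. J. (1999). A few logs suffice to build (almost) all trees (I). *Random Structures and Algorithms*, 14: 153-184.

[8] Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10: 410-433.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58: 13-30.

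[10] Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4: 1476-1526.

[11] Jaffe, A., Amsel, N., Aizenbud, Y., Nadler, B., Chang, J. T. and Kluger, Y. (2021). Spectral neighbor joining for reconstruction of latent tree models. *SIAM Journal on Mathematics of Data Science*, 3: 113-141.

[12] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*.

[13] Mihaescu, R., Hill, C. and Rao, S. (2013). Fast phylogeny reconstruction through learning of ancestral sequences. *Algorithmica*, 66: 419-449.

[14] Mossel, E. (2004). Phase transitions in phylogeny. *Transactions of the American Mathematical Society*, 356: 2379-2404.

[15] Mossel, E. (2007). Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 4: 108-116.

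[16] Mossel, E., Roch, S. and Sly, A. (2013). Robust estimation of latent tree graphical models: Inferring hidden states with inexact parameters. *IEEE Transactions on Information Theory*, 59: 4357-4373.

[17] Roch, S. (2010). Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science*, 327: 1376-1379.

[18] Roch, S. and Sly, A. (2017). Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probability Theory and Related Fields*, 169: 3-62.

[19] Steel, M. (1994). Recovering a tree from the leaf colourations it generates under a Markov model. *Applied Mathematics Letters*, 7: 19-23.

[20] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[21] Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5: 697-723.
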